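# A Short Proof of Asymptotic Normality for Local Whittle Smoothing of Gaussian Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a short, self-contained proof of the theorem of Fan and Kreutzberger (1998) on the local linear Whittle likelihood estimator of a log-spectral density. The likelihood equation is rewritten exactly as a linear system. Applied to the true spectrum, this system gives the bias, and applied to the periodogram, it gives the normal limit. Interior and boundary frequencies are treated together. The process is Gaussian, its spectral density is positive and twice differentiable at the frequency of interest, and the kernel is a symmetric, compactly supported, Riemann integrable density. The bandwidth need only satisfy $h\to0$ and $nh\to\infty$. A factor of two in the original normalization is corrected.

**KEY WORDS:** Asymptotic normality, boundary effect, local linear fit, periodogram, Whittle likelihood.

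## 1 Introduction

The Whittle likelihood turns the estimation of a spectrum into a regression problem with approximately exponential responses. Let $\{X_t\}$ be a zero mean stationary Gaussian process with spectral density $f$, so that $E(X_0X_t)=\int_{-\pi}^{\pi}e^{it\omega}f(\omega)\,d\omega$, and put $m=\log f$. The responses are the periodogram ordinates

$$I_k=\frac1{2\pi n}\Big|\sum_{t=1}^n X_te^{-it\lambda_k}\Big|^2,\qquad \lambda_k=\frac{2\pi k}{n},\quad k=1,\dots,N=[(n-1)/2].$$

Fan and Kreutzberger (1998) estimated $m$ by fitting a line to the likelihood of Whittle (1962) within a kernel window. Their main theorem gives the asymptotic bias and normal limit of this estimator, both in the interior and near frequency zero. Its proof passes to independent exponential variables and then appeals to the local likelihood theory of Fan, Heckman and Wand (1995). See also Chapter 7 of Fan and Yao (2003) for an account of the method. We know of no proof of the theorem by a different route.

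The ideas used below have a history of their own. For losses of exponential type, the Hessian varies along a segment by an explicitly bounded factor. See Proposition 1 of Bach (2010) and Corollary 2 of Sun and Tran-Dinh (2019). Kuchibhotla (2018) obtained deterministic linearizations of smooth M-estimators from such bounds and a fixed point theorem. Our Lemma 1 is an elementary instance of these results. Our Lemma 2 is a form of Bartlett's approximation of the periodogram, for which see Robinson (1995) and Giraitis and Koul (2013). Centering at the maximizer of the expected likelihood is also standard, as in Kooperberg, Stone and Truong (1995) and Hjort and Jones (1996).

The contribution of this paper is the short argument that results from combining these ideas. One deterministic lemma, used twice, accounts for both the bias and the random error. The only limit theorem that we quote is Lyapunov's.

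Section 2 describes the estimator, and Section 3 compares the argument with the original one. The conditions and results are in Section 4, and complete proofs are in Section 5.

## 2 Estimation of spectral density

Given a kernel $K$ and a bandwidth $h=h_n$, let $(\hat a,\hat b)$ maximize

$$\sum_{k=1}^N\Big[-I_ke^{-a-b(\lambda_k-\lambda)}-a-b(\lambda_k-\lambda)\Big]K\Big(\frac{\lambda_k-\lambda}{h}\Big).\tag{2.1}$$

Up to a positive factor and a term free of $(a,b)$, this is criterion (2.5) of Fan and Kreutzberger (1998). The estimators are $\hat m_{\rm LK}(\lambda)=\hat a$ and $\hat f_{\rm LK}(\lambda)=e^{\hat a}$.

Two cases are considered.

- *Interior case:* $\lambda\in(0,\pi)$ is fixed. We put $\omega_0=\lambda$ and $c=\infty$.
- *Boundary case:* $\lambda=ch$ for a fixed $c\in[0,\infty)$. We put $\omega_0=0$.

In both cases $\lambda=\omega_0+O(h)$ and $\lambda/h\to c$. Write

$$u_k=\frac{\lambda-\lambda_k}{h},\qquad x_k=(1,u_k)^T,\qquad \delta=\frac{2\pi}{nh},\qquad \langle v\rangle=\delta\sum_{k=1}^NK(u_k)v_k .$$

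Products inside $\langle\cdot\rangle$ are taken index by index. The *window* is the set of $k$ with $K(u_k)>0$, and only these indices play a role. For an array $y=(y_k)$ that is positive on the window, define

$$\theta(y)=\mathop{\rm argmin}_{\theta\in\mathbb R^2}\ \big\langle ye^{-\theta^Tx}+\theta^Tx\big\rangle .$$

For a symmetric kernel, $\theta(I)=(\hat a,-h\hat b)^T$. We write $\theta(f)$ for the same fit to the array $(f(\lambda_k))$. Translating the argument of the criterion shows that

$$\theta\big(ye^{-\alpha^Tx}\big)=\theta(y)-\alpha\qquad\text{for every }\alpha\in\mathbb R^2.\tag{2.2}$$

## 3 Comparisons with other methods

The original proof rests on four outside results. Table 1 shows what takes their place.

**Table 1:** *Ingredients of the two proofs.*

| Fan and Kreutzberger (1998) | This paper |
|---|---|
| Periodogram decomposition of Brockwell and Davis (1991) | One variance calculation (Lemma 2) |
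| Bound on the largest remainder, from Kooperberg, Stone and Truong (1995) | Not needed, since first moments suffice |
| Expansion of the likelihood and limit law of the score, from Fan, Heckman and Wand (1995) | No expansion of the likelihood; Lyapunov's theorem for one scalar sum |
| Quadratic Approximation Lemma, from the same paper | The exact identity (5.3) |

The shorter argument also covers more. The convexity method requires the standardized score to be bounded in probability; see the Basic Corollary of Hjort and Pollard (1993). At the true parameter this score has a mean of order $(nh^5)^{1/2}$ when $m''(\omega_0)\ne0$. The original argument, as written, therefore applies when $nh^5=O(1)$. We center at $\theta(f)$, where the score has no such drift. Moreover, since no maximum over frequencies is taken inside an expectation or a probability, the original condition $(\log n)^4h\to0$ reduces to $h\to0$.

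## 4 Sampling properties

The conditions are as follows.

- (i) $X_t=\sum_{j=-\infty}^\infty a_jZ_{t-j}$, where $\sum_j a_j^2<\infty$ and the $Z_j$ are i.i.d. $N(0,\sigma^2)$.
- (ii) On a neighborhood of $\omega_0$ in $[0,\pi]$, $f$ is positive and $m$ is differentiable. Moreover, $m''(\omega_0)$ exists. At $\omega_0=0$ the derivatives are one-sided, and the second derivative is written $m''(0+)$.
- (iii) $K$ is a symmetric, compactly supported probability density and is Riemann integrable (in particular, bounded).
- (iv) $h\to0$ and $nh\to\infty$.

With $s_j=\int_{-\infty}^cu^jK(u)\,du$, put

$$\mu_2(K,c)=\frac{s_2^2-s_1s_3}{s_0s_2-s_1^2},\qquad \nu_0(K,c)=\frac{\int_{-\infty}^c(s_2-s_1u)^2K^2(u)\,du}{(s_0s_2-s_1^2)^2}.$$

For $c=\infty$ these reduce to $\mu_2(K)=\int u^2K(u)\,du$ and $\nu_0(K)=\int K^2(u)\,du$.

**Theorem 1** *Assume (i)–(iv). In the interior case,*

$$\sqrt{Nh}\,\big\{\hat m_{\rm LK}(\lambda)-m(\lambda)-h^2m''(\lambda)\mu_2(K)/2+o(h^2)\big\}\xrightarrow{\mathcal D}N\big(0,\pi\nu_0(K)\big).$$

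*In the boundary case $\lambda=ch$,*

$$\sqrt{Nh}\,\big\{\hat m_{\rm LK}(\lambda)-m(\lambda)-h^2m''(0+)\mu_2(K,c)/2+o(h^2)\big\}\xrightarrow{\mathcal D}N\big(0,\pi\nu_0(K,c)\big).$$

*The terms $o(h^2)$ are nonrandom.*

The result transfers to the spectral density itself.

**Corollary 1** *Assume (i)–(iv). In both cases, with a nonrandom term $o(h^2)$,*

$$\sqrt{Nh}\,\big\{\hat f_{\rm LK}(\lambda)-f(\lambda)-h^2m''(\omega_0)f(\omega_0)\mu_2(K,c)/2+o(h^2)\big\}\xrightarrow{\mathcal D}N\big(0,\pi\nu_0(K,c)f^2(\omega_0)\big).$$

**Remark 1.** The original statement has $\sqrt{nh}$ in place of $\sqrt{Nh}$, with the same limit. It is correct when its $n$ is read as the number $N$ of ordinates. When $n$ is the length of the series, Theorem 1 shows that the variance must be $2\pi\nu_0$ and not $\pi\nu_0$, because $n/N\to2$. The reason is that the Fourier frequencies are spaced $2\pi/n$ apart.

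**Remark 2.** Fan and Kreutzberger take $f$ to be positive on $[0,\pi]$ with a bounded second derivative. They attribute the smoothness to their summability condition on $(a_j)$, although square summability alone does not give it. Condition (ii) asks only for the local smoothness that the conclusion presupposes, so any stronger reading of their condition is covered. If $m''(0+)$ is understood as a finite limit of $m''$, then (ii) follows from the mean value theorem, with $f(0)=f(0+)$.

**Remark 3.** Riemann integrability is not listed in the original conditions, but some such regularity is implicit there. For a given frequency and bandwidth sequence, the points $\pm u_k$, over all $k$ and $n$, form a countable set. Setting $K=0$ on this set leaves a symmetric, compactly supported density for which (2.1) vanishes identically.

## 5 Proofs

Throughout, $n$ is large. On the window, $|x_k|\le L$ for a constant $L$, and $\lambda_k=\omega_0+O(h)$ uniformly. The points $u_k$ have spacing $\delta\to0$, with $u_1\to c$ and $u_N\to-\infty$. Hence, for every compactly supported, Riemann integrable $G$,

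$$\delta\sum_{k=1}^NG(u_k)\to\int_{-\infty}^cG(u)\,du.\qquad\text{In particular,}\quad\langle xx^T\rangle\to S=\begin{pmatrix}s_0&s_1\\ s_1&s_2\end{pmatrix}.\tag{5.1}$$

The matrix $S$ is positive definite, because the density $K$ has mass at least $1/2$ on $(-\infty,c)$.

**Lemma 1** *Let $y$ be positive on the window. Then $\theta(y)$ exists and is unique. If $\langle yxx^T\rangle\to S$, then*

$$\theta(y)=\{S^{-1}+o(1)\}\,\langle(y-1)x\rangle .$$

*For random $y$, the same holds with convergence in probability in both hypothesis and conclusion.*

**Proof.** Each function $z\mapsto y_ke^{-z}+z$ is strictly convex and tends to $\infty$ as $|z|\to\infty$. By (5.1), the $x_k$ in the window span $\mathbb R^2$. So there is a unique minimizer $\theta=\theta(y)$, and it solves

$$\langle ye^{-\theta^Tx}x\rangle=\langle x\rangle.\tag{5.2}$$

Put $H=\langle yxx^T\rangle$ and $g=\langle(y-1)x\rangle$. Then $g\to0$, since $g$ is the first column of $H-\langle xx^T\rangle$. The function $\phi(z)=\int_0^1e^{-sz}\,ds$ is positive and decreasing, and $z\phi(z)=1-e^{-z}$. Thus (5.2) gives the exact identity

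$$g=\langle y(1-e^{-\theta^Tx})x\rangle=M\theta,\qquad M=\langle y\,\phi(\theta^Tx)\,xx^T\rangle.\tag{5.3}$$

With $r=L|\theta|$, we have $\phi(r)H\le M\le\phi(-r)H$ as quadratic forms. If $\kappa$ is the least eigenvalue of $H$, it follows that

$$|g|\ge\kappa\,\phi(r)\,|\theta|=\kappa(1-e^{-r})/L .$$

Since $g\to0$ and $\kappa$ has a positive limit, $r\to0$. Hence $M\to S$, and $\theta=M^{-1}g$ is the assertion. The inequalities hold for each realization, so the argument also applies in probability. ∎

**Lemma 2** *The process can be realized so that, for each $n$, there are independent standard exponential variables $V_1,\dots,V_N$ with*

$$E\,|I_k/f(\lambda_k)-V_k|=O(n^{-1/2})$$

*uniformly on the window. Moreover, $I_k>0$ almost surely on the window.*

**Proof.** The law of $\{X_t\}$ depends only on $f$. We may therefore take $\sigma=1$ and let the $a_j$ be the Fourier coefficients of the real, even, square integrable function $A=\sqrt{2\pi f}$. Put

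$$d_k=n^{-1/2}\sum_{t=1}^nZ_te^{-it\lambda_k},\qquad D_k=n^{-1/2}\sum_{t=1}^nX_te^{-it\lambda_k}\big/A(\lambda_k).$$

By orthogonality of the sines and cosines, the real and imaginary parts of $d_1,\dots,d_N$ are i.i.d. $N(0,1/2)$. So the $V_k=|d_k|^2$ are independent standard exponentials, while $|D_k|^2=I_k/f(\lambda_k)$.

The process $X_t-A(\lambda_k)Z_t$ has spectral density $\{A(\omega)-A(\lambda_k)\}^2/(2\pi)$. Since $|\sum_{t=1}^ne^{itv}|\le1/|\sin(v/2)|$,

$$nA^2(\lambda_k)\,E|D_k-d_k|^2\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\{A(\omega)-A(\lambda_k)\}^2}{\sin^2\{(\omega-\lambda_k)/2\}}\,d\omega.\tag{5.4}$$

By (ii), $m'$ is bounded near $\omega_0$. Hence $A$ is Lipschitz and bounded away from zero on a closed interval $J\subset(-\pi,\pi)$ centered at $\omega_0$. When $\omega_0=0$, this uses the evenness of $A$. Uniformly over the window, the integrand in (5.4) is bounded on $J$. Off $J$ its denominator is bounded away from zero, so it is at most a constant times the integrable function $1+f$. Therefore $E|D_k-d_k|^2=O(1/n)$, and by the Cauchy–Schwarz inequality,

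$$E\big||D_k|^2-|d_k|^2\big|\le E|D_k-d_k|^2+2\big(E|D_k-d_k|^2\big)^{1/2}=O(n^{-1/2}).$$

Finally, $D_k$ is a centered Gaussian vector in the plane with $E|D_k|^2\to1$, so $D_k\neq0$ almost surely. ∎

**Proof of Theorem 1.** We apply Lemma 1 first to the spectrum and then to the periodogram.

*The bias.* Let $\alpha=(m(\lambda),-hm'(\lambda))^T$, so that $\alpha^Tx_k=m(\lambda)+m'(\lambda)(\lambda_k-\lambda)$. By (ii),

$$m'(\omega)-m'(\lambda)=m''(\omega_0)(\omega-\lambda)+o(h)$$

uniformly for $\omega\ge0$ with $|\omega-\lambda|\le Lh$. Integrating from $\lambda$ to $\lambda_k$ and exponentiating gives, uniformly on the window,

$$f(\lambda_k)e^{-\alpha^Tx_k}=1+h^2m''(\omega_0)u_k^2/2+o(h^2).\tag{5.5}$$

By (5.1), Lemma 1 applies to this array. Together with (2.2), it yields

$$\theta(f)-\alpha=\tfrac12h^2m''(\omega_0)\,S^{-1}(s_2,s_3)^T+o(h^2).\tag{5.6}$$

The first row of $S^{-1}$ is $(s_2,-s_1)/(s_0s_2-s_1^2)$. So the first coordinate of $\theta(f)$ is the nonrandom number

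$$\bar a=m(\lambda)+h^2m''(\omega_0)\mu_2(K,c)/2+o(h^2).\tag{5.7}$$

*The random error.* Put

$$q_k=f(\lambda_k)e^{-\theta(f)^Tx_k},\qquad y_k=I_ke^{-\theta(f)^Tx_k}=q_kI_k/f(\lambda_k).$$

By (5.5) and (5.6), $q_k\to1$ uniformly on the window. By (5.2), $\langle qx\rangle=\langle x\rangle$ exactly. For any fixed nonzero polynomial $p$, Lemma 2 and Markov's inequality give

$$\delta^{-1/2}\langle(y-q)p(u)\rangle=\delta^{1/2}\sum_{k=1}^NK(u_k)p(u_k)q_k(V_k-1)+O_P\{(n\delta)^{-1/2}\}.$$

The remainder tends to zero, because $n\delta=2\pi/h\to\infty$. The summands are independent and centered. By (5.1), their variances, including the factor $\delta^{1/2}$, add up to $\int_{-\infty}^cp^2K^2+o(1)$, and their third absolute moments add up to $O(\delta^{1/2})$. These are the hypotheses of Lyapunov's theorem (Billingsley, 1995, Theorem 27.3), so

$$\delta^{-1/2}\langle(y-q)p(u)\rangle\xrightarrow{\mathcal D}N\Big(0,\int_{-\infty}^cp^2(u)K^2(u)\,du\Big).\tag{5.8}$$

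Taking $p=1,u,u^2$ shows that

$$\langle yxx^T\rangle=\langle qxx^T\rangle+o_P(1)\xrightarrow{P}S,\qquad \langle(y-1)x\rangle=\langle(y-q)x\rangle=O_P(\delta^{1/2}).$$

Hence, by (2.2) and Lemma 1,

$$\theta(I)-\theta(f)=\theta(y)=S^{-1}\langle(y-q)x\rangle+o_P(\delta^{1/2}).$$

The first coordinate on the left is $\hat m_{\rm LK}(\lambda)-\bar a$. The first coordinate of the leading term on the right is $\langle(y-q)p(u)\rangle$ with $p(u)=(s_2-s_1u)/(s_0s_2-s_1^2)$. Since $Nh\delta\to\pi$, (5.8) gives

$$\sqrt{Nh}\,\{\hat m_{\rm LK}(\lambda)-\bar a\}\xrightarrow{\mathcal D}N\big(0,\pi\nu_0(K,c)\big).\tag{5.9}$$

Substituting (5.7) proves both statements. ∎

**Proof of Corollary 1.** By (5.9),

$$\hat f_{\rm LK}(\lambda)-e^{\bar a}=e^{\bar a}\{\hat m_{\rm LK}(\lambda)-\bar a\}\{1+o_P(1)\}.$$

By (5.7), $e^{\bar a}=f(\lambda)+h^2m''(\omega_0)f(\omega_0)\mu_2(K,c)/2+o(h^2)$, which tends to $f(\omega_0)$. Now apply (5.9) and Slutsky's theorem. ∎
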